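# Multitask Learning and Bandits on Arbitrary Networks: Minimax Rates without a Shared Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hospitals and stores tend to resemble their neighbors more than they resemble any single global model. We study $N$ linear regressions with dense parameters in $\mathbb R^d$, linked only by a known network of bounds $\|\beta^i-\beta^j\|_0\le s_{ij}$. We give a formula for the error attainable by each task, for any network and any sample sizes, and a polynomial-time estimator that attains it. For jointly subgaussian noise and distances of at least logarithmic size, the formula is minimax for every task up to a factor $d^{o(1)}\operatorname{polylog}N$. For the worst task, on average, and for most tasks, it reduces to a sum over the volumes of balls, and is then minimax up to logarithms even under independent Gaussian noise.

The usual strategy of fitting a shared parameter in a well-chosen neighborhood can be far from optimal. On a planar grid, its best known $\ell_1$ error grows as $\sqrt d$, while ours is polylogarithmic in $d$ for all tasks at once. When feature distributions are known, the rates persist with far fewer than $d$ observations at every task. They also yield nearly matching bounds on the worst-instance regret of networked contextual bandits.

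## 1. Introduction

A provider with little data can often borrow from related providers. How much it gains depends on how they are related, and this relation is often local.

**Example 1 (Hospitals).** Nearby hospitals share patients and coding practices, so their risk models may differ in only a few coefficients. These differences accumulate with distance, until two hospitals have no coefficient in common.

**Example 2 (Retail).** Demand at a store may differ in a few coefficients from demand at an adjacent store, or at the same store a month earlier. Store–month pairs then form a grid, and no single demand model is close to all of them.

Xu and Bastani (2021) showed that robust statistics gives large gains when every task is a sparse perturbation of one shared parameter. They also introduced a model that covers the examples above: a network whose weights $s_{ij}$ bound the number of coefficients in which two tasks differ. There they choose a radius around the target and apply their estimator inside that ball. This leaves open how much a network is worth to a task, and whose data the task should use.

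We answer both questions. Each coordinate should be estimated at its own radius. A source is useful only if its own neighbors can verify it, and they must be verifiable in turn. One consequence is that a shared parameter is unnecessary. In squared error, any connected graph whose adjacent tasks differ in $s$ coordinates gives every task the rate it would have under a shared parameter, up to logarithms.

### 1.1. Related Literature

**Sparse heterogeneity.** Bastani (2021) studied one source and one target. For $N$ tasks of size $n$ around a shared parameter, Xu and Bastani (2021) obtained $\ell_1$ error $(\sqrt{sd}+d/\sqrt N)/\sqrt n$. Their bound becomes logarithmic in $d$ for a small task surrounded by much larger ones. Huang et al. (2023) obtained the minimax rate $(s+d/\sqrt N)/\sqrt n$. Li and Li (2026) gave minimax rates for the error summed over tasks, in terms of the number of departures from shared coefficient values. All of these results concern a common center.

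**Networks.** Richards et al. (2019) studied sparse differences along a tree with a sparse root. With noise, their guarantee requires order $N^2s$ observations at each non-root task. Results on piecewise-constant graph signals control the error summed over vertices (Fan and Guan 2018). For that loss, Padilla et al. (2018) showed that no connected graph is harder than a path. Such bounds do not control an individual task. When only Euclidean distances to the target are known, pooling the best ball is minimax (Chakraborty and Maity 2026). We show that networks of sparse differences behave differently.

**Bandits.** Cesa-Bianchi et al. (2013) share information over a graph through Euclidean smoothness. Our policy builds on the two-estimator scheme of Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020), batched as in Xu and Bastani (2021).

**Tools.** We borrow clipped means (Huber 1964), recursive robust averaging (Rousseeuw and Bassett 1990), nested nets (Christ 1990), and core peeling (Matula and Beck 1983). We also use the intersection of confidence intervals (Lepski 1990; Goldenshluger and Nemirovski 1997) and random metric partitions (Bartal 1996). Alternating between debiasing and denoising is familiar from compressed sensing (Donoho et al. 2009).

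### 1.2. Contributions

1. We define a rate through multiscale *cores* of the network, attain it in polynomial time (Theorem 1), and prove a nearly matching lower bound for every task (Theorem 2).
2. We show that a closed form in terms of ball volumes is correct for the worst task, on average, and for most tasks (Theorem 3). It can fail for particular tasks.
3. With known covariances, all tasks are learnable once every ball of radius $r\le d$ holds $r$ times a polylogarithmic number of observations. Up to logarithms, this is necessary (§4.3).
4. The same closed form governs the worst-instance regret of networked bandits (Theorem 5).

## 2. Problem Formulation

**Notation.** Write $[n]=\{1,\dots,n\}$. Throughout, $d\ge2$, $J=1+\log_2d$ and $p\in[1,2]$. The notation $\tilde O$ hides logarithmic factors.

**Model.** Task $j\in[N]$ observes $Y^j=X^j\beta^j+\epsilon^j\in\mathbb R^{n_j}$. Until §4.3 the designs are fixed, and $\widehat\Sigma^j=X^{j\top}X^j/n_j$ has unit diagonal. The noise is jointly subgaussian with known scales: for all vectors $g_1,\dots,g_N$,

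$$\mathbb E\exp\Big(\sum_jg_j^\top\epsilon^j\Big)\le\exp\Big(\tfrac12\sum_j\sigma_j^2\|g_j\|_2^2\Big).\tag{1}$$

This includes independent subgaussian noise, and it allows correlation between providers. The *weight* of task $j$ is $w_j=n_j/\sigma_j^2$, and $w(A)=\sum_{j\in A}w_j$.

**Network.** We know integers $s_{ij}\in[d]$ for $i\ne j$, and set $s_{jj}=0$. The parameter space is

$$\Theta=\{(\beta^1,\dots,\beta^N):\ \|\beta^i-\beta^j\|_0\le s_{ij}\text{ for all }i,j\}.$$

Passing to shortest-path distances leaves $\Theta$ unchanged, so we take $s$ to be a metric. Let $B(j,r)=\{i:s_{ij}<r\}$ and $V_j(r)=w(B(j,r))$.

**Performance.** The minimax error $\mathfrak M_{j,p}$ is the infimum of those $t$ for which some estimator satisfies $\mathbb P(\|\widehat\beta^j-\beta^j\|_p^p\ge t)\le1/10$, for all parameters in $\Theta$ and all noise laws obeying (1).

## 3. Robust Learning on a Network

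### 3.1. Preliminaries

**Definition 1 (Cores).** Let $m\in[d]$ and $W>0$. A nonempty set $\mathcal C\subseteq[N]$ is an *$(m,W)$-core* if

$$w(\mathcal C\cap B(i,r))\ge W(r/m)^2\qquad\text{for all }i\in\mathcal C,\ r\in[m].$$

Let $W_j(m)$ be the largest $W$ for which some $(m,W)$-core meets $B(j,m)$. The *core rate* and the *volume rate* of task $j$ are

$$\mathcal E_{j,p}=\sum_{m=1}^dW_j(m)^{-p/2},\qquad \Gamma_{j,p}=\sum_{r=1}^dV_j(r)^{-p/2}.$$

One can read $W_j(m)$ as the effective sample size for the $m$-th hardest coordinate. It is at least $w_j$, because $\{j\}$ is an $(m,w_j)$-core. It is nondecreasing, because an $(m,W)$-core is an $(m',W)$-core for $m'\ge m$.

An optimal core is found by peeling. Start from $\mathcal C=[N]$ and repeatedly delete a task $i$ minimizing $\min_{r\in[m]}(m/r)^2w(\mathcal C\cap B(i,r))$. Given any $(m,W)$-core, the set present just before its first member is deleted contains it and is itself an $(m,W)$-core. Hence only these $N$ sets need to be examined.

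**Lemma 1.** Given an $(8^L,W)$-core $\mathcal C$, one can construct in polynomial time nested partitions $\mathcal P_0,\dots,\mathcal P_L$ of $\mathcal C$, with $\mathcal P_0$ consisting of singletons. Every cell of $\mathcal P_\ell$ has diameter at most $8^{\ell+1}$ and weight at least $64^{\ell-L}W$.

Finally, take numbers $F_v$ with weights $\pi_v$ summing to one, and let $M$ be a weighted median. The *clipped mean with threshold $t$* projects each $F_v$ onto $[M-4t,M+4t]$ and returns the weighted average of the projections.

### 3.2. Algorithm Description

**Algorithm 1.** The inputs are local estimates $Z^1,\dots,Z^N\in\mathbb R^d$, a noise level $\nu$, and a target $j$. Run Steps 1 and 2 for each $L=0,\dots,\bar L=\lfloor\log_8d\rfloor$, with

$$m=8^L,\qquad W=W_j(m),\qquad t_\ell=8^{L-\ell}\nu/\sqrt W.$$

- **Step 1 (Choosing sources).** Find an $(m,W)$-core containing a task $i_0\in B(j,m)$, and partition it by Lemma 1.
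- **Step 2 (Recursive averaging).** Set $F_{\{i\}}=Z^i$ at level $0$. For $\ell=1,\dots,L$ and $u\in\mathcal P_\ell$, let $F_u$ be the coordinatewise clipped mean of its children's vectors $F_v$, with weights $w(v)/w(u)$ and threshold $t_{\ell-1}$. For the top cell $u$ containing $i_0$, set $I_{L,k}=[F_{u,k}-9t_L,\,F_{u,k}+9t_L]$.
- **Step 3 (One radius per coordinate).** For each $k\in[d]$, let $\widehat\beta^j_k$ be the midpoint of $I_{0,k}\cap\dots\cap I_{L,k}$, where $L$ is the largest index for which this set is nonempty.

### 3.3. Design Intuition

Two members of a cell of diameter $r$ disagree in at most $r$ coordinates. If the cell has weight $V$, clipping limits the effect of each disagreement to order $1/\sqrt V$. The cell therefore adds bias of order $r/\sqrt V$, summed over coordinates.

Suppose we want accuracy $1/\sqrt W$ on all but about $m$ coordinates. We can then afford total bias $m/\sqrt W$, which requires $V\ge W(r/m)^2$. Only retained tasks count toward $V$, and this gives Definition 1.

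There are about $\log d$ levels, so losing a constant factor at each would cost a power of $d$. Lemma 2 in Appendix A.1 shows that a suitably truncated error passes through a clipped mean with constant one.

### 3.4. Comparison with Baselines

Let $w_j=n$ for all $j$. Suppose the power law considered by Xu and Bastani (2021) holds around every task, so that $|B(j,r)|\asymp r^{1/\alpha}$ for $r\in[d]$. Table 1 lists $\sqrt n$ times the $\ell_1$ error, omitting logarithms.

| Method | General $\alpha$ | Path ($\alpha=1$) | Grid ($\alpha=1/2$) |
|---|---|---|---|
| Separate least squares | $d$ | $d$ | $d$ |
| Xu–Bastani bound, best ball | $d^{1-1/(2\alpha+2)}$ | $d^{3/4}$ | $d^{2/3}$ |
| Huang et al. bound, best ball | $d^{1-1/(2\alpha+1)}$ | $d^{2/3}$ | $d^{1/2}$ |
| **Algorithm 1 and lower bound** | $d^{\max\{1-1/(2\alpha),\,0\}}$ | $d^{1/2}$ | $1$ |

*Table 1.* The third row is $\min_r\{r+d/\sqrt{|B(j,r)|}\}$. The last row follows from Theorem 1, Proposition 1 and Theorem 3(a).

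## 4. Theoretical Guarantees

### 4.1. Main Result

**Assumption 1 (Positive definiteness).** For some $\psi>0$, $\widehat\Sigma^j\succeq\psi I$ for all $j$.

**Theorem 1.** Under Assumption 1, run Algorithm 1 on the local least squares estimates with $\nu^2=2\psi^{-1}\log(2N^2d^2/\delta)$. With probability at least $1-\delta$, for all $j$ and $p$,

$$\|\widehat\beta^j-\beta^j\|_p^p\le600J(18\nu)^p\,\mathcal E_{j,p}.$$

**Theorem 2.** Suppose $\widehat\Sigma^i=I$ for all $i$, and $s_{il}\ge2\log(10N)$ for all $i\ne l$. There is an absolute constant $c>0$ such that, for all weights and every task $j$,

$$\mathfrak M_{j,p}\ge\frac{c\,\mathcal E_{j,p}}{\log(2N)\,e^{5\sqrt{\log d}}}.$$

The proofs are in Appendices A.1 and A.3. Together, the theorems identify the minimax error of each task within a factor $d^{o(1)}\operatorname{polylog}N$. Each provider shares only one vector.

### 4.2. A Closed Form

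The proof of Theorem 2 uses correlated noise. The next bound uses independent noise and places no condition on the distances.

**Proposition 1.** Take any network, any normalized designs and independent Gaussian noise. For each $j$ and each estimator, some parameter in $\Theta$ gives $\|\widehat\beta^j-\beta^j\|_p^p\ge\Gamma_{j,p}/32$ with probability at least $1/7$.

**Theorem 3.** For every network, $G>0$ and $\gamma\in(0,1]$,

$$w\{j:\Gamma_{j,p}\le G,\ \mathcal E_{j,p}>8J^2G/\gamma\}\le\gamma\,w\{j:\Gamma_{j,p}>G\}.\tag{2}$$

Consequently:

- **(a)** $\max_j\mathcal E_{j,p}\le8J^2\max_j\Gamma_{j,p}$.
- **(b)** $\sum_jw_j\mathcal E_{j,p}\le16J^2\sum_jw_j\Gamma_{j,p}$.
- **(c)** Let $H=1+\log_2(w([N])/\min_jw_j)$ and $\varepsilon\in(0,1)$. Then $\mathcal E_{j,p}\le16J^2H\,\Gamma_{j,p}/\varepsilon$ outside a set of tasks of weight at most $\varepsilon w([N])$.

The proofs are in Appendices A.2 and A.4.

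For example, let $w_j=n$ and take any connected graph whose adjacent tasks differ in at most $s$ coordinates. Then $|B(j,r)|\ge\min(\lceil r/s\rceil,N)$, so $\Gamma_{j,2}\le(sJ+d/N)/n$. Every task therefore satisfies

$$\|\widehat\beta^j-\beta^j\|_2^2=\tilde O\Big(\frac sn+\frac d{Nn}\Big).\tag{3}$$

This is the minimax rate under a shared parameter, although distant tasks may now be unrelated.

**Example 3 (Volumes are not always enough).** Take tasks $0,1,\dots,d^2$ of weight $n$, with $d$ large. Let $s=\lceil2\log(10N)\rceil$, and set

$$s_{0i}=\min(s\lceil\sqrt i\rceil,d),\qquad s_{il}=\min(s_{0i}+s_{0l},d).$$

Balls around task $0$ grow as in a grid, so $\Gamma_{0,1}=O(\log^2d/\sqrt n)$.

Now consider an $(m,W)$-core with $W\ge2n$. It has at least $W/n$ members, so it contains some $i\ge W/(2n)$. For $r=\min(s_{0i},m)$ we have $B(i,r)=\{i\}$, and hence $n\ge W(r/m)^2$. This forces $r=s_{0i}\ge\sqrt i$, and then $W\le2nm$. Thus $\mathcal E_{0,1}\ge\sqrt{d/(2n)}$.

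By Theorem 2, the minimax $\ell_1$ error of task $0$ under orthonormal designs is at least $d^{1/2-o(1)}/\sqrt n$. The distances *between sources* thus make an exponential difference to the target.

### 4.3. Data-Poor Regime

Assumption 1 forces $n_j\ge d$. We now remove this requirement for all tasks at once. Take $\sigma_j=1$, so that $w_j=n_j$.

**Assumption 2 (Random design).** Observations are independent. A feature vector $x$ of task $j$ has known second moment matrix $\Sigma^j\succeq\psi I$, and $\|x^\top v\|_{\psi_2}\le\kappa\|v\|_2$ for all $v$. Given $x$, the noise is centered and $1$-subgaussian. Also $\|\beta^j\|_2\le b$, where $b\ge1$.

Put $Q=1+\lceil\log_2b\rceil$ and $\Lambda=\log(2N^2d^2Q/\delta)$. Split each sample into $Q$ folds of size $n_j'=\lfloor n_j/Q\rfloor$, and start from $\widetilde\beta^j=0$. In round $q\in[Q]$, use the $q$-th fold to form

$$Z^j=\widetilde\beta^j+\frac1{n_j'}\sum_t(\Sigma^j)^{-1}x_t\,(y_t-x_t^\top\widetilde\beta^j).$$

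Replace each $\widetilde\beta^j$ by the output of Algorithm 1, run with weights $n_j'$ and $\nu=C_1b_q\Lambda$, where $b_q=\max(2^{1-q}b,1)$.

**Theorem 4.** There are $c,C,C_1>0$, depending only on $\kappa$ and $\psi$, with the following property. Suppose Assumption 2 holds and $\max_j\Gamma_{j,2}\le c/(Q\Lambda^2J^3)$. With probability at least $1-\delta$, the final estimates satisfy, for all $j$ and $p$,

$$\|\widehat\beta^j-\beta^j\|_p^p\le CJ(Q\Lambda^2)^{p/2}\,\mathcal E_{j,p}.$$

The proof is in Appendix A.5. The condition holds if every ball of radius $r\le d$ contains at least $rQ\Lambda^2J^4/c$ observations. In particular, (3) needs only $\tilde O(s+d/N)$ observations per task.

Conversely, suppose some ball $B(j,r)$ with $r\in[d]$ contains at most $r$ observations. Then $\Gamma_{j,2}\ge1$, and for standard Gaussian features no estimator of $\beta^j$ is consistent (Appendix A.2).

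## 5. Contextual Bandits on a Network

### 5.1. Model and Assumptions

In each of $T$ independent rounds, a customer arrives at instance $j$ with probability $\mu_j>0$, with a context $x$ drawn from a known distribution for that instance. Arm $a\in[K]$ earns $x^\top\beta^{j,a}$ plus noise. For each arm, $(\beta^{j,a})_j\in\Theta$ and Assumption 2 holds. Let $R_T^j$ be the expected total regret at instance $j$, relative to the best arm for each context.

**Assumption 3 (Arm optimality).** Fix $h>0$. Let $U^{j,a}$ be the set of contexts where arm $a$ beats every other arm at instance $j$ by more than $h$. For each $(j,a)$, either $\mathbb E[xx^\top\mathbf 1\{x\in U^{j,a}\}]\succeq\psi I$, or arm $a$ almost surely trails the best arm by more than $h$. Let $\mathcal W_a$ be the set of instances of the first kind.

**Assumption 4 (Margin).** At each instance and for each $t>0$, the two largest expected rewards are within $t$ of each other with probability at most $L_0t$.

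For $j\in A\subseteq[N]$, define

$$\Gamma_j^\mu(A)=\sum_{r=1}^d\frac1{\mu(A\cap B(j,r))}.$$

The policy is given an upper bound $G$ on $\Gamma_j^\mu(A)$, valid for all $A\in\{[N],\mathcal W_1,\dots,\mathcal W_K\}$ and $j\in A$. Constants may depend on $\kappa,\psi,b,h,L_0$.

### 5.2. Algorithm Description

Put $\Lambda_0=\log(2dNKT)$ and $T_0=\lceil C_0KG\Lambda_0^6\rceil$, with $C_0$ large. Batch $0$ has length $T_0$, and batch $m\ge1$ has length $2^{m-1}T_0$.

In batch $0$, each instance cycles through the arms. The estimator of §4.3 then gives pilot estimates. The *candidates* for a context are the arms whose pilot reward is within $h/2$ of the largest. Let $D^{j,a}$ be the set of contexts for which $a$ is the only candidate, and define

$$S^{j,a}=\mathbb E[xx^\top\mathbf 1\{x\in D^{j,a}\}],\qquad\widehat{\mathcal W}_a=\{j:S^{j,a}\succeq\psi I/2\}.$$

In later batches, play the candidate with the largest current estimate, starting from the pilots. After each such batch, re-estimate arm $a$ on the subnetwork $\widehat{\mathcal W}_a$. To do so, apply §4.3 to that batch's pairs $\mathbf 1\{x\in D^{j,a}\}\,(x,y)$, with $S^{j,a}$ in place of $\Sigma^j$.

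### 5.3. Regret Analysis

**Theorem 5.**

- **(i)** Under Assumptions 2–4, this policy satisfies $R_T^j\le CK\mu_jG\Lambda_0^7$ for every $j$.
- **(ii)** Fix any network, arrival probabilities, instance $j$ and horizon $T\ge\Gamma_j^\mu([N])$. For every policy there is a two-armed problem with $R_T^j\ge c\mu_j\Gamma_j^\mu([N])$, where $c>0$ is absolute. This problem satisfies the assumptions with absolute constants, and has $\mathcal W_1=\mathcal W_2=[N]$.

The proof is in Appendix B. For two arms that are useful at every instance, and $T\ge\max_j\Gamma_j^\mu([N])$, the minimax value of $\max_jR_T^j/\mu_j$ is therefore $\max_j\Gamma_j^\mu([N])$, up to logarithms.

On the connected graphs of (3), with equal traffic and $\mathcal W_a=[N]$, every instance has regret $\tilde O(K(s+d/N))$. Xu and Bastani (2021) obtain $\tilde O(Kd(s+d/N))$ under a shared parameter, for bounded contexts with unknown distributions.

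## 6. Discussion and Conclusions

Under sparse heterogeneity, an exponential improvement in $d$ requires neither a shared parameter nor a data-rich source. It is available to all tasks when the data in a ball grow linearly with its radius for squared error, or quadratically for $\ell_1$ error.

Our results have three limitations. First, the network is assumed known. Second, Theorems 4 and 5 use knowledge of the feature distributions. Third, Theorem 2 uses correlated noise and loses a factor $d^{o(1)}$. For the exceptional tasks in Theorem 3(c), we do not determine the minimax rate under independent noise.

## Appendix A. Multitask Learning

### A.1. Upper Bound

**Proof of Lemma 1.** Singletons have the required weight, by the core condition at $r=1$. Given $\mathcal P_{\ell-1}$, put $r=8^\ell$, so its cells have diameter at most $r$. Choose a maximal set of centers in $\mathcal C$ with pairwise distances at least $3r$. Assign each cell to its nearest center, and merge cells that have the same center.

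By maximality, each old cell is within $3r$ of its center, so all its members are within $4r$. New cells therefore have diameter at most $8r$.

An old cell that meets $B(z,r)$, for a center $z$, lies in $B(z,2r)$. It is then farther than $r$ from every other center, so it is assigned to $z$. Hence the new cell contains $\mathcal C\cap B(z,r)$, which has weight at least $64^{\ell-L}W$. ∎

**Lemma 2.** Let $F$ be the clipped mean of $(F_v)$ with weights $(\pi_v)$ and threshold $t$. Suppose $|\zeta_v|\le t$ for all $v$, and put $\zeta=\sum_v\pi_v\zeta_v$. For every $x\in\mathbb R$,

$$\min(|F-\zeta-x|,\,t)\le\sum_v\pi_v\min(|F_v-\zeta_v-x|,\,8t).$$

**Proof.** Let $M$ be the median. If $|M-x|\le3t$, then each $x+\zeta_v$ lies in the clipping interval, which has length $8t$. The projection of $F_v$ is then within $\min(|F_v-\zeta_v-x|,8t)$ of $x+\zeta_v$, and averaging gives the claim.

Otherwise, at least half of the weight has $|F_v-x|>3t$, and hence $|F_v-\zeta_v-x|>2t$. The right side is then at least $t$. ∎

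For a set $u$ of tasks, write $\xi_u=\sum_{i\in u}w_i(Z^i-\beta^i)/w(u)$.

**Proposition 2.** Suppose $\|\xi_u\|_\infty\le\nu/\sqrt{w(u)}$ for every cell $u$ used by Algorithm 1. Then $\|\widehat\beta^j-\beta^j\|_p^p\le600J(18\nu)^p\mathcal E_{j,p}$.

**Proof.** Fix $L$. By Lemma 1, $\|\xi_u\|_\infty\le t_\ell$ for $u\in\mathcal P_\ell$. Define

$$\Phi_\ell=\max_{u\in\mathcal P_\ell}\ \max_{i\in u}\ \sum_{k=1}^d\min\big(|F_{u,k}-\xi_{u,k}-\beta^i_k|,\ 8t_\ell\big).$$

Then $\Phi_0=0$. For $\ell\ge1$ and $i\in u\in\mathcal P_\ell$, apply Lemma 2 in each coordinate, with $x=\beta^i_k$ and $t=t_{\ell-1}=8t_\ell$. In the term of a child $v$, replace $\beta^i$ by the parameter of a member of $v$. This changes at most $8^{\ell+1}$ summands, each by at most $8t_{\ell-1}$. Thus

$$\Phi_\ell\le\Phi_{\ell-1}+8^{\ell+2}t_{\ell-1}=\Phi_{\ell-1}+512\,m\,t_L.$$

It follows that, in the top cell $u\ni i_0$, at most $64Lm$ coordinates have $|F_{u,k}-\xi_{u,k}-\beta_k^{i_0}|\ge8t_L$. Also $\|\beta^{i_0}-\beta^j\|_0<m$. Therefore $\beta^j_k\in I_{L,k}$ for all but $65L8^L$ coordinates. For $L=0$ we have $i_0=j$, and there are no exceptions.

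Let $L_k$ be the largest $L$ for which $I_{0,k},\dots,I_{L,k}$ all contain $\beta^j_k$. The output lies in $I_{L_k,k}$, so

$$|\widehat\beta^j_k-\beta^j_k|\le18\nu\,W_j(8^{L_k})^{-1/2}.$$

At most $65(L+1)8^{L+1}$ coordinates have $L_k=L$. For $L<\bar L$ this follows from the previous paragraph, and for $L=\bar L$ it follows from $d<8^{\bar L+1}$. Hence

$$\|\widehat\beta^j-\beta^j\|_p^p\le520J(18\nu)^p\sum_{L=0}^{\bar L}8^LW_j(8^L)^{-p/2}.$$

Since $W_j$ is nondecreasing, the last sum is at most $\frac87\mathcal E_{j,p}$. ∎

**Proof of Theorem 1.** Each coordinate of $Z^i-\beta^i$ has the form $g^\top\epsilon^i$ with $\|g\|_2^2\le1/(\psi n_i)$. By (1), $\xi_{u,k}$ is subgaussian with variance proxy $1/(\psi w(u))$. The cells do not depend on the responses, and over all targets there are at most $N^2(\bar L+1)^2\le N^2d$ of them. The hypothesis of Proposition 2 therefore fails with probability at most $2N^2d^2e^{-\psi\nu^2/2}=\delta$. ∎

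### A.2. Volume Lower Bound

**Proof of Proposition 1.** Draw independent uniform signs $\chi_1,\dots,\chi_d$, and set

$$\beta^i_k=\chi_kz_k\mathbf 1\{s_{ij}<k\},\qquad z_k=\tfrac12V_j(k)^{-1/2}.\tag{4}$$

Tasks $i$ and $l$ differ in $|s_{ij}-s_{lj}|\le s_{il}$ coordinates, so these parameters lie in $\Theta$.

Flipping $\chi_k$ changes the data law by Kullback–Leibler divergence $2z_k^2V_j(k)=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence $\chi_k\widehat\beta^j_k\le0$ with probability at least $1/4$.

The loss is at least $D=\sum_kz_k^p\mathbf 1\{\chi_k\widehat\beta^j_k\le0\}$. With $A=2^{-p}\Gamma_{j,p}$, we have $0\le D\le A$ and $\mathbb ED\ge A/4$. Therefore $\mathbb P(D\ge A/8)\ge1/7$. Fixing a suitable sign vector completes the proof. ∎

The divergence is the same for standard Gaussian features. Multiplying each $z_k$ by $\min(1,\Gamma_{j,2}^{-1/2})$ keeps all parameter norms below one. This gives the lower bound $\min(1,\Gamma_{j,2})/32$ on the squared error, as used in §4.3.

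### A.3. Lower Bound for Every Task

**Proof of Theorem 2.** Choose $M\in[d]$ maximizing $MW_j(M)^{-p/2}$, and write $W=W_j(M)$. Since $\sum_{m\le d}1/m\le J$,

$$\mathcal E_{j,p}\le JMW^{-p/2}.\tag{5}$$

Put $\lambda=\lceil4e^{\sqrt{\log d}}\rceil$, $r_\ell=\lambda^\ell$ and $\omega=10\lambda^2W/M^2$. Let $L$ be the largest integer with $r_L\le M$. Then $L\le\sqrt{\log d}$.

**Step 1: every task near $j$ is poorly supported at some scale.** Let $\mathcal C_{-1}=[N]$, and for $0\le\ell\le L$ let

$$\mathcal C_\ell=\{i\in\mathcal C_{\ell-1}:\ w(\mathcal C_{\ell-1}\cap B(i,r_\ell))\ge\omega r_\ell^2\}.$$

We claim that $\mathcal C_L\cap B(j,M)$ is empty. Suppose it contains $i_0$. Set $\mathcal D_L=\{i_0\}$ and

$$\mathcal D_{\ell-1}=\mathcal C_{\ell-1}\cap\bigcup_{i\in\mathcal D_\ell}B(i,r_\ell)\qquad(\ell=L,\dots,1).$$

These sets grow as $\ell$ decreases. Take $i\in\mathcal D_0$, so that $w_i\ge\omega$. For $1\le\ell\le L$, task $i$ is within $r_1+\dots+r_\ell\le2r_\ell$ of a member of $\mathcal D_\ell\subseteq\mathcal C_\ell$. Hence $w(\mathcal D_0\cap B(i,3r_\ell))\ge\omega r_\ell^2$.

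Given $r\in[M]$, use the largest $\ell\ge1$ with $3r_\ell\le r$, or use $w_i\ge\omega$ if there is none. In both cases,

$$w(\mathcal D_0\cap B(i,r))\ge\frac{\omega r^2}{9\lambda^2}=\frac{10W}9\Big(\frac rM\Big)^2.$$

So $\mathcal D_0$ is an $(M,10W/9)$-core meeting $B(j,M)$, contradicting the definition of $W$.

Each $i\in B(j,M)$ therefore has a *rank* $\ell\in\{0,\dots,L\}$, defined by $i\in\mathcal C_{\ell-1}\setminus\mathcal C_\ell$.

**Step 2: random cells.** We use the following fact (Bartal 1996; Calinescu et al. 2005). For any $N$-point metric and any $\Delta>0$, there is a random partition into sets of diameter less than $\Delta$ that separates each pair $i,l$ with probability at most $C\log(2N)s_{il}/\Delta$.

Draw one such partition at each scale $r_0,\dots,r_L$. Let $\mathcal Q_\ell$ be the common refinement of those at scales $r_\ell,\dots,r_L$. These partitions are nested, and $\mathcal Q_0$ consists of singletons. For some $\rho$ with $1\le\rho\le C\log(2N)$,

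$$\mathbb P(\mathcal Q_\ell\text{ separates }i,l)\le\rho\,s_{il}/r_\ell.\tag{6}$$

The *root* is the cell of $\mathcal Q_L$ containing $j$. It lies in $B(j,M)$. The cells inside it form a tree, in which we treat cells at different levels as distinct.

Call a level-$\ell$ cell of this tree *active* if it contains a task of rank $\ell$. Each task in the root is *owned* by the lowest active cell containing it. Let $O_u$ be the set owned by an active level-$\ell$ cell $u$. Its members have rank at least $\ell$, so $O_u\subseteq\mathcal C_{\ell-1}\cap B(i,r_\ell)$ for a task $i\in u$ of rank $\ell$. Thus

$$w(O_u)\le A_\ell^{-2},\qquad\text{where }A_\ell=1/(\sqrt\omega\,r_\ell).\tag{7}$$

**Step 3: constructing one coordinate.** Draw an independent uniform sign $\chi$, put $\tau=A_L/16$, and pass the value $\chi\tau$ to the root. Each cell receives a value $v$, chooses its own value $v_u$, and passes that to its children:

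- An inactive cell keeps $v$.
- An active level-$\ell$ cell *switches* to $-\operatorname{sign}(v)A_\ell$ with probability $|v|/(|v|+A_\ell)$, and otherwise keeps $v$.

At an active cell,

$$|v_u|\le A_\ell,\qquad\mathbb E[v_u\mid v]=0,\qquad\mathbb E[\,|v_u|\mid v]\le2|v|.\tag{8}$$

Given all the values, each active level-$\ell$ cell independently draws $Z_u\in\{-A_\ell,A_\ell\}$ with mean $v_u$. A task $i\in O_u$ has coefficient $f_i=v_u$ and observation $Z_i=Z_u$. Outside the root, $f_i=Z_i=0$. The construction has three properties.

*(P1) The observations are independent of $\chi$.* Condition on the partitions and on $\chi$. In any nonempty family of active cells, choose a member $u$ of lowest level. No other member lies below it. By (8), $Z_u$ has mean zero given all choices made outside its subtree. So the product of the observations in the family has mean zero. As this holds for every family, the signs of the $Z_u$ are independent and uniform, whatever $\chi$ is.

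*(P2) $\mathbb P(f_j\ne\chi\tau)\le1/8$.* Given the partitions, (8) shows that the value received at level $\ell$ has expected absolute value at most $2^{L-\ell}\tau$. A given level-$\ell$ cell therefore switches with probability at most

$$2^{L-\ell}\tau/A_\ell=\tfrac1{16}\,2^{L-\ell}r_\ell/r_L.\tag{9}$$

Sum over the cells containing $j$, using $\lambda\ge4$.

*(P3) $\mathbb P(f_i\ne f_l)\le2^{L+1}\rho\,s_{il}/r_L$.* If $f_i\ne f_l$, then either $\mathcal Q_L$ separates the pair, or a cell of level $\ell<L$ that contains exactly one of them switches. By (6) and (9), the probability is at most

$$\frac{\rho s_{il}}{r_L}+\sum_{\ell<L}\frac{\rho s_{il}}{r_\ell}\cdot\frac{2^{L-\ell}r_\ell}{8r_L}\le\frac{2^{L+1}\rho s_{il}}{r_L}.$$

**Step 4: constructing regression problems.** Let $m'=\lfloor r_L/(e^22^{L+1}\rho)\rfloor\le d$, and suppose for now that $m'\ge1$. Repeat Steps 2 and 3 independently for the first $m'$ coordinates, and set the others to zero. This gives vectors $\beta^i$ and $Z^i$. Put $Y^i=X^iZ^i$.

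By (P3), $\|\beta^i-\beta^l\|_0$ is binomial with mean at most $s_{il}/e^2$. By Chernoff's bound, it exceeds $s_{il}$ with probability at most $e^{-s_{il}}\le(10N)^{-2}$. So the parameters lie in $\Theta$ with probability at least $1-1/200$.

Now condition on everything except the draws $Z_u$, which fixes the parameters. We check that the conditional law of $\epsilon^i=X^i(Z^i-\beta^i)$ obeys (1). Write $g_i'=X^{i\top}g_i$, and let $\ell(u)$ be the level of $u$. By Hoeffding's lemma, $\sum_ig_i^\top\epsilon^i$ is centered and subgaussian, with variance proxy

$$\sum_k\sum_uA_{\ell(u)}^2\Big(\sum_{i\in O_u}g'_{i,k}\Big)^2\le\sum_i\frac{\|g_i'\|_2^2}{w_i}\le\sum_i\sigma_i^2\|g_i\|_2^2.$$

Here $u$ ranges over the active cells for coordinate $k$. The first inequality uses Cauchy–Schwarz and (7), and the second uses $\widehat\Sigma^i=I$.

**Step 5: bounding the error.** Fix an estimator and $k\le m'$. By (P1), $\chi_k\widehat\beta^j_k\le0$ with probability at least $1/2$. By (P2), $|\widehat\beta^j_k-\beta^j_k|\ge\tau$ with probability at least $3/8$. The number of such coordinates is at most $m'$ and has mean at least $3m'/8$. So it is at least $m'/8$ with probability at least $2/7$.

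Since $2/7-1/200>1/10$, we get $\mathfrak M_{j,p}\ge m'\tau^p/8$. Moreover, $\tau\ge1/(51\lambda\sqrt W)$ and $r_L>M/\lambda$. Therefore

$$\mathfrak M_{j,p}\ge\frac{c\,MW^{-p/2}}{\rho\,\lambda^32^L}.\tag{10}$$

If instead $m'=0$, then $M\le2e^2\rho\lambda2^L$. In that case (10) follows from Proposition 1, because $\Gamma_{j,p}\ge w_j^{-p/2}\ge W^{-p/2}$.

Finally, combine (5) and (10) with $J\lambda^32^L\le Ce^{5\sqrt{\log d}}$. ∎

### A.4. Comparing the Two Rates

**Proof of Theorem 3.** Let $S=\{i:\Gamma_{i,p}\le G\}$. For $i\in S$ and $r\in[d]$, monotonicity of $V_i$ gives $rV_i(r)^{-p/2}\le G$. That is,

$$V_i(r)\ge(r/G)^{2/p}.\tag{11}$$

This also holds at $r=1/2$, since $V_i(1/2)=V_i(1)$.

Consider the radii $r=1/2,1,2,\dots$ with $r\le d/2$. There are at most $J$ of them. Put $\eta=\gamma/(2J)$ and start from $\mathcal C=S$. While some $i\in\mathcal C$ and some such $r$ satisfy

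$$w(\mathcal C\cap B(i,2r))<\eta V_i(r),$$

delete all of $\mathcal C\cap B(i,2r)$. From now on, $\mathcal C$ denotes the final set.

Each deletion removes weight less than $\eta w(B(i,r))$, and $B(i,r)$ is disjoint from $\mathcal C$. Centers used with the same $r$ are at least $2r$ apart, so their balls $B(i,r)$ are disjoint from each other. Hence

$$w(S\setminus\mathcal C)\le J\eta\,w([N]\setminus\mathcal C)=\tfrac\gamma2\big[w(S\setminus\mathcal C)+w([N]\setminus S)\big].$$

Rearranging gives $w(S\setminus\mathcal C)\le\gamma w([N]\setminus S)$.

Now take $i\in\mathcal C$ and integers $r'\le m$ in $[d]$. Choose one of the radii above with $2r\le r'<4r$. The stopping rule, (11) and $p\ge1$ give

$$w(\mathcal C\cap B(i,r'))\ge\eta\Big(\frac{r'}{4G}\Big)^{2/p}\ge\eta\Big(\frac m{4G}\Big)^{2/p}\Big(\frac{r'}m\Big)^2.$$

So each $j\in\mathcal C$ has $W_j(m)\ge\eta(m/(4G))^{2/p}$ for all $m$. Therefore $\mathcal E_{j,p}\le4GJ\eta^{-p/2}\le8J^2G/\gamma$, which proves (2).

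For (a), take $G=\max_j\Gamma_{j,p}$ and $\gamma=1$. For (b), note that (2) gives $w\{j:\mathcal E_{j,p}>8J^2G\}\le2w\{j:\Gamma_{j,p}>G\}$, and integrate over $G$. For (c), the values $\Gamma_{j,p}$ are covered by at most $H$ intervals of the form $(G/2,G]$. Apply (2) to each with $\gamma=\varepsilon/H$. ∎

### A.5. Data-Poor Regime

**Proof of Theorem 4.** Since $\Gamma_{j,2}\ge1/n_j$, the hypothesis with $c\le1$ gives $n_j\ge Q$. Hence $n_j'\ge n_j/(2Q)$, and the core rate for the weights $n'$ is at most $(2Q)^{p/2}\mathcal E_{j,p}$.

We show by induction that $\max_j\|\widetilde\beta^j-\beta^j\|_2\le b_q$ at the start of round $q$. This holds for $q=1$.

Condition on the earlier folds. The $k$-th coordinate of $(\Sigma^j)^{-1}x(y-x^\top\widetilde\beta^j)$ has mean $\beta^j_k-\widetilde\beta^j_k$. It is a product of two subgaussian variables, so its subexponential norm is at most $Cb_q$. Thus $\xi_{u,k}$ is an average of $n'(u)=\sum_{i\in u}n_i'$ independent centered variables with subexponential norm at most $Cb_q$. Bernstein's inequality (Vershynin 2018, §2.8) gives

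$$\mathbb P(|\xi_{u,k}|>b_qt)\le2\exp\big(-c'\,n'(u)\min(t^2,t)\big).$$

Take $t=C_1\Lambda/\sqrt{n'(u)}$ with $C_1$ large, so the right side is at most $2e^{-\Lambda}$. By a union bound, Proposition 2 applies to all targets with probability at least $1-\delta/Q$. It bounds the new errors by

$$CJ\,b_q^p\,(Q\Lambda^2)^{p/2}\,\mathcal E_{j,p}.$$

For $p=2$, Theorem 3(a) and the hypothesis make this at most $b_q^2/4\le b_{q+1}^2$, provided $c$ is small. This completes the induction. Since $b_Q=1$, the last round gives the theorem. ∎

## Appendix B. Multitask Bandits

**Proof of Theorem 5(i).** Apply Theorems 4 and 3(a), with $\delta=1/(KT)$, on $[N]$ or on one of the sets $\mathcal W_a$. If each instance there has at least $t\mu_j$ observations, then $\Gamma_{j,2}\le G/t$. So for $t\ge CG\Lambda_0^5$,

$$\max_j\|\widehat\beta^{j,a}-\beta^{j,a}\|_2^2\le CG\Lambda_0^5/t\tag{12}$$

with probability at least $1-1/(KT)$.

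Note that $G\ge1/\mu_j$ for all $j$. By Chernoff's bound, in any completed batch, all instances receive at least half their expected arrivals with probability at least $1-1/T$.

*Pilot estimates.* Apply (12) with $t=T_0/(4K)$. With probability $1-O(1/T)$, all pilots have squared error at most $C/(C_0\Lambda_0)$. Condition on a batch $0$ for which this holds.

For a fresh context at instance $j$, let $E$ be the event that all pilot predictions are accurate to $h/8$. Then $\mathbb P(E^c)\le2Ke^{-cC_0\Lambda_0}$. For large $C_0$ this is at most $1/T$, and Cauchy–Schwarz gives $\mathbb E[xx^\top\mathbf 1_{E^c}]\preceq\psi I/4$.

On $E$, the best arm is a candidate, and no arm trailing it by more than $h$ is a candidate. It follows that $S^{j,a}\succeq3\psi I/4$ for $j\in\mathcal W_a$, and $S^{j,a}\preceq\psi I/4$ otherwise. Thus $\widehat{\mathcal W}_a=\mathcal W_a$.

*Later estimates.* The policy always plays $a$ on $D^{j,a}$. Given batch $0$ and the arrival locations, the pairs $\mathbf 1\{x\in D^{j,a}\}(x,y)$ are therefore independent. For $j\in\mathcal W_a$, they satisfy Assumption 2 with parameter $\beta^{j,a}$ and with $\psi/2$ in place of $\psi$. By (12), the estimates on $\mathcal W_a$ used in batch $m\ge2$ have squared error at most $CG\Lambda_0^5/(2^mT_0)$, with probability $1-O(1/T)$.

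*Regret.* Consider an arrival at $j$ in batch $m\ge2$. Outside an event of probability $O(1/T)$, the best arm is a candidate and every candidate's reward is predicted to within $e_m$, where $e_m^2=CG\Lambda_0^6/(2^mT_0)$. The regret is then at most $2e_m$, and it is positive only if the top two rewards are within $2e_m$. By Assumption 4, this contributes at most $4L_0e_m^2$.

The regret of one arrival has subgaussian norm at most $C\sqrt{\Lambda_0}$. So the exceptional event contributes at most $C\Lambda_0/T$, and each arrival in batches $0$ and $1$ costs at most $C\sqrt{\Lambda_0}$. Summing over the $O(\Lambda_0)$ batches,

$$R_T^j\le C\mu_j\big(T_0\sqrt{\Lambda_0}+G\Lambda_0^7+\Lambda_0\big)\le CK\mu_jG\Lambda_0^7.\qquad∎$$

**Proof of Theorem 5(ii).** Let the context $x=(x',x_d)$ and the noise be standard Gaussian, and let $\Phi$ be the standard normal distribution function. Arm $2$ has parameter $0$. Arm $1$ has parameter $(\beta^i,1)$ at instance $i$, where $\beta^i\in\mathbb R^{d-1}$ is given by (4) with

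$$z_k^2=\frac1{4T\mu(B(j,k))}.$$

Then $\|\beta^i\|_2^2\le1/4$. The assumptions hold with $h=L_0=1$, $b=2$ and $\psi=\Phi(-1)$.

Flipping one sign changes the law of the history by divergence at most $2z_k^2T\mu(B(j,k))=1/2$. As in Appendix A.2, any estimator based on the history satisfies, on average over the signs,

$$\mathbb E\|\widehat\beta-\beta^j\|_2^2\ge\frac14\sum_{k<d}z_k^2\ge\frac{\Gamma_j^\mu([N])}{32T}.\tag{13}$$

We now turn the policy into an estimator. Fix a round and its history, and suppose the arrival is at $j$. Let $\pi(x')$ be the probability of playing arm $1$ given $x'$. For the optimal policy, this probability is $\pi^*(x')=\Phi(x'^\top\beta^j)$.

Given $x'$, the policy errs with probability at least $\Delta=|\pi(x')-\pi^*(x')|$. The reward gap is below $\Delta/2$ with probability at most $\Delta/2$. So the conditional regret is at least $\Delta^2/4$. By Bessel's inequality, the regret of this arrival is at least $\frac14\|\mathbb E_{x'}[x'(\pi-\pi^*)]\|_2^2$.

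Gaussian integration by parts gives $\mathbb E_{x'}[x'\pi^*]=\theta\beta^j$, where

$$\theta=\mathbb E\,\Phi'(x'^\top\beta^j)=\Phi'(0)\big/\sqrt{1+\|\beta^j\|_2^2}\ \ge\ 1/3.$$

The number $\theta$ does not depend on the signs. Hence $\widehat\beta=\mathbb E_{x'}[x'\pi]/\theta$ is an estimator based on the history, and the regret of the arrival is at least $\|\widehat\beta-\beta^j\|_2^2/36$.

Multiplying by $\mu_j$, summing over the $T$ rounds and using (13), we obtain $R_T^j\ge\mu_j\Gamma_j^\mu([N])/1152$ for some sign vector. ∎
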